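# On Sparse Estimation without a Loss Function for Linear Transformation Models with Nondecreasing Error Hazard

Claude

*Autonomous unpublished manuscript*

## Abstract

The martingale equations of Chen et al. (2002) are a standard way to fit linear transformation models to censored data, but they provide no loss function to penalize. We show that none is needed when the error has a nondecreasing hazard and an integrable lower tail, as in the proportional hazards, proportional odds and probit models. The profiled score is a gradient for all data sets only under proportional hazards, yet its negative is always a monotone operator. For non-collinear covariates the equations therefore have at most one root, and their lasso-penalized version can be solved from any starting point by iterative soft thresholding. We then find the exact limiting behavior of the penalized estimator when the number of covariates is proportional to, and possibly larger than, the sample size. This part assumes Gaussian covariates with a well-conditioned covariance, an $\ell_1$-type penalty of order $n^{-1/2}$, a finite end of follow-up, and outcomes that depend on finitely many linear indices. No sparsity is assumed. The estimator behaves like penalized least squares in a Gaussian model whose parameters are the unique solution of an explicit system. For the lasso we obtain the numbers of true and false selections to first order, and a consistent estimate of out-of-sample concordance from a single fit. When the covariance is known, we also obtain standard errors that are valid on average over coordinates.

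**Key words and phrases:** Censored survival data; Gordon's inequality; Linear transformation models; Monotone operator; Proportional asymptotics; Variable selection

## 1. Introduction

The linear transformation model links a failure time $T$ to a $d$-vector of covariates $Z$ through

$$H_0(T)=-\beta_0'Z+\varepsilon, \tag{1.1}$$

where $H_0$ is unknown and increasing, and $\varepsilon$ is independent of $Z$ with known distribution. Extreme value, logistic and normal errors give the proportional hazards (PH), proportional odds (PO) and probit models. Under censoring, (1.1) can be fitted by pairwise estimating equations (Cheng et al., 1995), by likelihood (Zeng and Lin, 2006; Hothorn et al., 2018), or by the martingale equations of Chen et al. (2002). The martingale equations need no model for the censoring, give the transformation by a simple recursion, and reduce to the partial likelihood score in the PH case.

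Zhang, Lu and Wang (2010) pointed out the obstacle to variable selection with these equations: there is no loss to which a penalty can be added. They profiled out the transformation and penalized a quadratic form in the resulting score. Their theory keeps $d$ fixed, concerns a local minimizer, and starts from the unpenalized root. In their microarray example, 7,399 genes were first screened down to 50, for 160 training patients. Two questions remain. Is the profiled equation well posed globally, and not only near the truth? And what does a sparse estimator do when $d$ is comparable to $n$, as it is in that example even after screening?

We answer both questions for errors with a nondecreasing hazard and an integrable lower tail.

1. The negative profiled score is a monotone operator on every data set, although outside the PH model it is in general not a gradient. This settles existence and uniqueness of the root, and gives a globally convergent algorithm for the penalized equation.
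2. For correlated Gaussian covariates with $d/n\to\kappa\in(0,\infty)$, under the conditions of Section 2.2, we determine the limiting behavior of the penalized coefficients, the fitted values and the estimated transformation. This is our main result.
3. In the same setting, the constants needed for standard errors and for tuning the lasso can be estimated from one fit.

Monotone estimating equations were used for accelerated failure time models by Fygenson and Ritov (1994). Juditsky and Nemirovski (2019) used monotone variational inequalities for generalized linear models. In those settings monotonicity holds term by term. Here all residuals are coupled through the estimated transformation, and a different argument is needed.

Exact asymptotics with $d/n\to\kappa$ have been developed mainly for minimizers of a loss (Bayati and Montanari, 2012; Thrampoulidis et al., 2018; Sur and Candès, 2019; Liu et al., 2026). Celentano et al. (2023) treat the linear-model lasso with correlated Gaussian covariates, and Bellec (2022) gives data-driven adjustments for single-index M-estimators. The closest work on censored data concerns the PH model. Zhang, Zhou and Ye (2022) analyze the unpenalized partial likelihood estimator, assuming convergence of certain empirical processes. Massa and Coolen (2024) derive equations for the penalized partial likelihood with independent covariates by the nonrigorous replica method. Both start from a convex objective, which the profiled score lacks. State evolution for message passing (Berthier et al., 2020) needs no objective, but it describes the iterates of an algorithm and not the estimator itself.

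Our proof uses only the one-sided inequality of Gordon (1985), in the way Montanari and Zhou (2022) use it to bound the distributions of projections of Gaussian data. We apply it once to the fitted values and once to the residuals. A rearrangement argument then shows that both bounds must hold with equality, and the equalities are the limiting equations.

Section 2 defines the estimator and states its finite-sample and asymptotic properties. Section 3 gives the algorithm, and Section 4 treats standard errors and tuning. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Penalized Profiled Score Estimation

### 2.1. Methods

We observe $(\tilde T_i,\delta_i,Z_i)$, $i=1,\dots,n$, where $\tilde T_i=\min(T_i,C_i)$, $\delta_i=I(T_i\le C_i)$ and $C_i$ is a censoring time. Let $\mathbf Z$ be the $n\times d$ design matrix and $N_i(t)=\delta_iI(\tilde T_i\le t)$. Write $\lambda$ and $\Lambda$ for the hazard and cumulative hazard of $\varepsilon$, with $\lambda(-\infty)=\Lambda(-\infty)=0$. We assume throughout:

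**(c1)** $\lambda$ is continuous, positive and nondecreasing on $\mathbb R$, and $\int_{-\infty}^0\Lambda(x)\,dx<\infty$.

Every positive log-concave error density satisfies (c1).

Let $t_1<\dots<t_L$ be the distinct failure times. Let $n_k$ be the number of failures at $t_k$, and let $\mathcal R_k=\{i:\tilde T_i\ge t_k\}$. For a vector of linear predictors $\eta\in\mathbb R^n$, Chen et al. (2002) estimate the transformation by the step function $\tilde H(\cdot;\eta)$ that equals $-\infty$ before $t_1$ and solves

$$\sum_{i=1}^n\Lambda\{\eta_i+\tilde H(\tilde T_i\wedge t;\eta)\}=\sum_{i=1}^nN_i(t),\qquad t\ge0. \tag{2.1}$$

Taking $t=t_1,\dots,t_L$ in turn gives $L$ scalar equations, each with a unique solution. The negative martingale residuals and the profiled score are

$$F_i(\eta)=\Lambda\{\eta_i+\tilde H(\tilde T_i;\eta)\}-\delta_i,\qquad U_n(\beta)=-\mathbf Z'F(\mathbf Z\beta). \tag{2.2}$$

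For a finite convex penalty $J$, the penalized profiled score estimator is any $\hat\beta$ satisfying

$$n^{-1}U_n(\hat\beta)\in\partial J(\hat\beta). \tag{2.3}$$

Direct penalization of an estimating equation is due to Fu (2003) and Johnson et al. (2008). The subdifferential form (2.3) produces exact zeros and needs no initial estimator. Our main example is the weighted lasso,

$$J(\beta)=d^{-1/2}\sum_{j=1}^d\rho_j|\beta_j|. \tag{2.4}$$

**THEOREM 1** *Assume (c1), and put $\bar\lambda=\lambda\{\Lambda^{-1}(n)\}$. Parts (i)–(iii) hold for every data set that contains a failure.*

**i.** *(Monotonicity) For all $\eta_1,\eta_2\in\mathbb R^n$,*

$$(\eta_1-\eta_2)'\{F(\eta_1)-F(\eta_2)\}\ \ge\ \frac1{2\bar\lambda}\|F(\eta_1)-F(\eta_2)\|^2. \tag{2.5}$$

*The left side is positive unless $\eta_1-\eta_2$ is constant on $\mathcal R_1$.*

**ii.** *(Unpenalized root) Suppose no $\beta\ne0$ makes $\beta'Z_i$ constant on $\mathcal R_1$. Then $U_n$ has at most one zero. It has one if and only if there is no $\beta\neq0$ such that $\beta'Z_i\ge\beta'Z_j$ whenever $\delta_i=1$ and $\tilde T_j\ge\tilde T_i$.*

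**iii.** *(Penalized equation) If $J\ge0$, $J(0)=0$ and $J(\beta)\to\infty$ as $\|\beta\|\to\infty$, then (2.3) has a solution. All solutions have the same residual vector.*

**iv.** *(Absence of a loss) $U_n$ is a gradient for every data set, with ties allowed, if and only if $\lambda(x)=ae^{bx}$ for some $a,b>0$.*

**Remark 1:** The criterion in (ii) does not involve $\Lambda$. It is the condition for existence of the maximum partial likelihood estimator (Jacobsen, 1989). Thus the estimator of Chen et al. (2002) exists for every error law satisfying (c1) or for none of them.

### 2.2. Asymptotic Properties

Let the observations be independent and identically distributed, and let $n\to\infty$. The constant $c$ below does not depend on $n$.

**(c2)** $Z\sim N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1/c,c]$, and $d/n\to\kappa\in(0,\infty)$.

**(c3)** For a fixed $q$, there is a deterministic $d\times q$ matrix $\Xi$ with $\Xi'\Sigma\Xi=I_q$ such that $(\tilde T,\delta)$ is independent of $Z$ given $W=\Xi'Z$. The law of $(W,\tilde T,\delta)$ does not depend on $n$.

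**(c4)** $0<\tilde T\le\tau<\infty$, and $P(\tilde T=\tau\mid W)>0$ almost surely. The function $\bar N(t)=P(\tilde T\le t,\delta=1)$ is continuous and strictly increasing on $[0,\tau]$.

**(c5)** $J$ is deterministic and convex, and $\|\beta\|_1/(c\sqrt d)\le J(\beta)\le c\|\beta\|_1/\sqrt d$.

Under (1.1), the columns of $\Xi$ span $\beta_0$ together with the directions on which the censoring depends. The vector $\beta_0$ may be sparse or dense, and correctness of (1.1) is not used. Condition (c5) covers (2.4) with $\rho_j\in[1/c,c]$, sorted $\ell_1$ penalties with weights in that range, and the group lasso with groups of bounded size.

The limit is described by a Gaussian model. Let $h\sim N(0,I_d/d)$. For $\mu\in\mathbb R^q$ and $s,\nu>0$, put

$$\xi=\Xi\mu+s\Sigma^{-1/2}h,\qquad \beta^\circ=\operatorname*{argmin}_\beta\Big\{\frac\nu2(\beta-\xi)'\Sigma(\beta-\xi)+J(\beta)\Big\}. \tag{2.6}$$

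**(c6)** For every $(\mu,s,\nu)$, the following limits exist:

$$m_1=\lim E(\Xi'\Sigma\beta^\circ),\qquad m_2=\lim E(\beta^{\circ\prime}\Sigma\beta^\circ),\qquad m_3=\lim E(h'\Sigma^{1/2}\beta^\circ).$$

These expectations are locally bounded and locally Lipschitz in $(\mu,s,\nu)$, uniformly in $d$. Hence every subsequence has a further subsequence on which (c6) holds. For the ordinary lasso with $\Sigma=I$, it holds whenever the empirical law of the rows of $\sqrt d\,\Xi$ converges together with its second moments.

Let $G\sim N(0,1)$ be independent of $(W,\tilde T,\delta)$. The unknowns of the limiting system are $\theta,\mu\in\mathbb R^q$, positive numbers $\sigma,\gamma,s,\nu$, and a continuous nondecreasing function $H:(0,\tau]\to\mathbb R$. They determine square-integrable random variables $(\eta,u)$ through

$$\eta+\gamma u=W'\theta+\sigma G,\qquad u=\Lambda\{\eta+H(\tilde T)\}-\delta. \tag{2.7}$$

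The equations are

$$E\Lambda\{\eta+H(\tilde T\wedge t)\}=\bar N(t),\qquad 0<t\le\tau, \tag{2.8}$$

$$\nu\sigma=E(Gu),\qquad \nu(\theta-\mu)=E(Wu),\qquad \nu^2s^2=\kappa E(u^2), \tag{2.9}$$

$$\theta=m_1,\qquad \|\theta\|^2+\sigma^2=m_2,\qquad \gamma\nu s=\kappa m_3. \tag{2.10}$$

**THEOREM 2** *Under (c1)–(c6), the system (2.7)–(2.10) has exactly one solution. Let $\hat\beta$ be any solution of (2.3), and put $\hat\eta=\mathbf Z\hat\beta$ and $\hat u=F(\hat\eta)$. The following limits hold in probability.*

**i.** *(Fitted values and transformation) We have $\Xi'\Sigma\hat\beta\to\theta$, $\hat\beta'\Sigma\hat\beta\to\|\theta\|^2+\sigma^2$, and $\tilde H(t;\hat\eta)\to H(t)$ for $0<t\le\tau$. The empirical law of $(W_i,\tilde T_i,\delta_i,\hat\eta_i,\hat u_i)$ converges in quadratic Wasserstein distance to the law of $(W,\tilde T,\delta,\eta,u)$.*

**ii.** *(Coefficients) Let $\hat\xi=\hat\beta+\Sigma^{-1}U_n(\hat\beta)/(n\nu)$. For every deterministic sequence of functions $\phi_d:\mathbb R^d\to\mathbb R$ with bounded Lipschitz constants,*

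$$\phi_d(\hat\xi)-E\phi_d(\xi)\to0,\qquad \phi_d(\hat\beta)-E\phi_d(\beta^\circ)\to0.$$

**Remark 2:** Taking $\phi_d(\beta)=\|\beta-\beta_0\|$ gives the exact estimation error, which does not vanish because $\sigma>0$. For the PH model with $\Sigma=I$ and $q=1$, the system corresponds to the replica equations of Massa and Coolen (2024). For the PO and probit models, the theorem describes the solution of an equation that is not the first-order condition of an objective.

## 3. Computational Algorithm

Inequality (2.5) gives the property of a smooth convex loss on which proximal gradient methods rely. We may therefore use the profiled score in place of a gradient.

**ALGORITHM:**

**step 1:** Choose any $\beta^{[0]}$, and set $k=0$ and $\alpha=n/(2\bar\lambda\|\mathbf Z\|_{\rm op}^2)$.

**step 2:** Solve (2.1) at $\eta=\mathbf Z\beta^{[k]}$ and compute $U_n(\beta^{[k]})$.

**step 3:** Let $\beta^{[k+1]}$ minimize $\frac12\|\beta-\beta^{[k]}-\alpha U_n(\beta^{[k]})/n\|^2+\alpha J(\beta)$.

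**step 4:** Increase $k$ by one and return to step 2.

For the penalty (2.4), step 3 is coordinatewise soft thresholding. For the PO model, $\bar\lambda$ may be replaced by one.

**THEOREM 3** *Assume (c1), and suppose (2.3) has a solution $\hat\beta$. From any starting point, the iterates converge to a solution of (2.3), and*

$$\|\beta^{[k+1]}-\beta^{[k]}\|^2\le2\|\beta^{[0]}-\hat\beta\|^2/(k+1).$$

## 4. Variance Estimation and Parameter Tuning

The system (2.7)–(2.10) involves the unknown law of the data. For the lasso, however, the constants needed in practice can be estimated directly. Let $\hat k$ be the number of nonzero coefficients, and put $\hat\lambda_i=\lambda\{\hat\eta_i+\tilde H(\tilde T_i;\hat\eta)\}$. Define $\hat\gamma$ and $\hat\nu$ by

$$\sum_{i=1}^n\frac{\hat\gamma\hat\lambda_i}{1+\hat\gamma\hat\lambda_i}=\hat k,\qquad \hat\nu=\frac{\hat k}{n\hat\gamma}. \tag{4.1}$$

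The debiased estimator and its standard errors are

$$\tilde\xi=\hat\beta+\frac{\Sigma^{-1}U_n(\hat\beta)}{n\hat\nu},\qquad \mathrm{se}_j=\frac{\|\hat u\|\,\{(\Sigma^{-1})_{jj}\}^{1/2}}{n\hat\nu}. \tag{4.2}$$

Adjustments of this form appear in Bellec (2022) for M-estimators and in Massa and Coolen (2024) for the PH model.

**THEOREM 4** *Assume (c1)–(c4) and (c6), and let $J$ be (2.4) with deterministic $\rho_j\in[1/c,c]$. Let $S\subset\{1,\dots,d\}$ be any deterministic sequence of sets. The following limits hold in probability.*

**i.** *(Selection) We have $d^{-1}\sum_{j\in S}\{I(\hat\beta_j\ne0)-P(\beta_j^\circ\ne0)\}\to0$ and $\hat k/n\to\gamma\nu\in(0,1)$.*

**ii.** *(Standard errors) With probability tending to one, (4.1) has a unique solution, and $(\hat\gamma,\hat\nu)\to(\gamma,\nu)$. If $\liminf|S|/d>0$, the empirical law of $\{\tilde\xi_j-(\Xi\mu)_j\}/\mathrm{se}_j$, $j\in S$, converges weakly to $N(0,1)$.*

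**iii.** *(Prediction) The empirical law of $(\tilde T_i,\delta_i,\hat\eta_i+\hat\gamma\hat u_i)$ converges weakly to the law of $(\tilde T,\delta,W'\theta+\sigma G)$. So does the conditional law, given the data, of $(\tilde T,\delta,\hat\beta'Z)$ for a new subject.*

Taking $S$ to be the support of $\beta_0$, or its complement, in (i) gives the numbers of true and false selections up to $o_p(d)$.

A covariate that affects neither failure nor censoring corresponds to a zero row of $\Xi$. If such covariates form a positive fraction of all covariates, (ii) shows that tests based on $\tilde\xi_j/\mathrm{se}_j$ reject the nominal proportion of them. If censoring depends on $Z$ only through $\beta_0'Z$, then $\Xi\mu$ is a multiple of $\beta_0$.

By (iii), Harrell's concordance index computed on the training data from the scores $\hat\eta_i+\hat\gamma\hat u_i$ consistently estimates the out-of-sample index. Maximizing it over a fixed finite grid of penalty levels is therefore asymptotically optimal on that grid. This requires neither cross-validation nor knowledge of $\Sigma$.

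## 5. Discussion

Under (c1), monotonicity gives the profiled score what convexity gives the partial likelihood: a well-posed equation, a convergent algorithm and, for Gaussian covariates, a unique high-dimensional limit.

Several restrictions remain. We do not know the exact class of error laws for which the score is monotone. Theorems 2 and 4 rely on Gaussian covariates, and they do not cover adaptive weights computed from the same sample. The standard errors require $\Sigma$ and are justified on average over coordinates, not for each coordinate separately. The debiased estimator is centered at $\Xi\mu$, which may have a component along the censoring directions. We make no claim that tests have the correct size for covariates that affect only the censoring.

## APPENDIX. PROOFS OF THEOREMS

Define $B(a,b)=\int_b^a(y-b)\lambda(y)\,dy$. It is positive for $a\neq b$ and is at most $(a-b)\{\Lambda(a)-\Lambda(b)\}$.

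**LEMMA 1:** *Assume (c1), and let $V$ be a random variable in $(0,\tau]$. For $k=1,2$, let $\eta_k\in L^2$, and let $H_k:(0,\tau]\to\mathbb R$ be continuous and nondecreasing with $H_k(0+)=-\infty$. Put $x_k(t)=\eta_k+H_k(V\wedge t)$ and $x_k=x_k(\tau)$. Suppose $\Lambda(x_k)\in L^2$ and $E\Lambda\{x_1(t)\}=E\Lambda\{x_2(t)\}$ for all $t$. Then*

$$E[(\eta_1-\eta_2)\{\Lambda(x_1)-\Lambda(x_2)\}]\ge EB(x_1,x_2).$$

*Proof.* Since $\Lambda$ is convex,

$$\partial_aB=(a-b)\lambda(a),\qquad \partial_bB=-\{\Lambda(a)-\Lambda(b)\}\le-(a-b)\lambda(b).$$

Put $w(t)=\Lambda\{x_1(t)\}-\Lambda\{x_2(t)\}$, $z=\eta_1-\eta_2$ and $D=H_1-H_2$. Both paths $x_k(t)$ are continuous and nondecreasing, so along them $dB\le\{z+D(t)\}\,dw(t)$. At a time $t_0<V$, we also have $B\le\{z+D(t_0)\}w(t_0)$. Hence, on $\{V>t_0\}$,

$$B(x_1,x_2)\le z\,w(\tau)+D(t_0)w(t_0)+\int_{t_0}^\tau D\,dw.$$

The integral vanishes on $\{V\le t_0\}$. It has mean zero by Fubini's theorem, because $Ew\equiv0$. It remains to let $t_0\to0$ and show that the middle term is negligible.

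Let $m(t)$ be the common value of $E\Lambda\{x_k(t)\}$. Then $|E\{I(V>t)w(t)\}|\le m(t)$. For small $t$ we have $H_k(t)<0$, and so

$$|H_k(t)|\,m(t)\le E\big[\{|\eta_k|+|x_k(t)|\}\Lambda\{x_k(t)\}\big].$$

Condition (c1) gives $|y|\Lambda(y)\to0$ as $y\to-\infty$. The integrand is at most $\{2|\eta_k|+|H_k(\tau)|\}\Lambda(x_k)+\sup_{y\le0}|y|\Lambda(y)$. By dominated convergence, the right side tends to zero. ∎

### Proof of Theorem 1.

Subjects outside $\mathcal R_1$ have $F_i=0$ and are ignored. Let $V_i$ be the number of failures up to and including time $\tilde T_i$, and let $\ell_k=n_1+\dots+n_k$. Define $\check H$ on $(0,\ell_L]$ by

$$\sum_i\Lambda\{\eta_i+\check H(V_i\wedge\ell)\}=\ell. \tag{A.1}$$

Solving on the successive intervals $(\ell_{k-1},\ell_k]$ shows that $\check H$ is continuous and increasing, with $\check H(0+)=-\infty$ and $\check H(\ell_k)=\tilde H(t_k;\eta)$. Write $x_i=\eta_i+\check H(V_i)$.

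(i) Apply Lemma 1 to the uniform distribution on $\mathcal R_1$, with $\ell_L$ in place of $\tau$. The left side of (2.5) is at least $\sum_iB(x_{1i},x_{2i})$. By (A.1), $\Lambda(x_i)\le n$. For $a,b\le\Lambda^{-1}(n)$,

$$B(a,b)\ge\bar\lambda^{-1}\int_b^a\{\Lambda(y)-\Lambda(b)\}\lambda(y)\,dy=\{\Lambda(a)-\Lambda(b)\}^2/(2\bar\lambda).$$

This proves (2.5).

If the left side of (2.5) is zero, then $x_{1i}=x_{2i}$ for all $i$. That is, $\eta_{1i}-\eta_{2i}=-D(V_i)$, where $D=\check H_1-\check H_2$. Suppose $\eta_1-\eta_2\equiv-D(\ell_k)$ on $\mathcal R_k$, which is true for $k=L$. For $k\ge2$, both vectors satisfy

$$\sum_{i\in\mathcal R_k}[\Lambda\{\eta_i+\check H(\ell_k)\}-\Lambda\{\eta_i+\check H(\ell_{k-1})\}]=n_k.$$

This forces $D(\ell_{k-1})=D(\ell_k)$. By backward induction, $\eta_1-\eta_2$ is constant on $\mathcal R_1$.

(ii) and (iii). Both uniqueness claims follow from (i) and the monotonicity of $\partial J$. For existence we first prove a coercivity bound. Put $\Gamma(x)=\int_{-\infty}^xy\lambda(y)\,dy$, which is finite by (c1). By (A.1),

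$$\sum_i\eta_i\Lambda(x_i)=\sum_i\Gamma(x_i)-\int_0^{\ell_L}\check H(\ell)\,d\ell.$$

Also $\sum_i\delta_i\check H(V_i)=\sum_kn_k\check H(\ell_k)\ge\int_0^{\ell_L}\check H$. Therefore $\eta'F(\eta)\ge\sum_i\{\Gamma(x_i)-\delta_ix_i\}$.

Since $\Gamma(x)\ge\Gamma(0)+\lambda(0)(x^+)^2/2$, each summand is at least $x_i^++\delta_ix_i^--C_0$, where $C_0=2/\lambda(0)-\Gamma(0)$. If $\tilde T_j\ge\tilde T_i$, then $\eta_j-\eta_i\le x_j^++x_i^-$. Hence

$$n^{-1}\eta'F(\eta)\ge K_n(\eta)-C_0,\qquad K_n(\eta)=n^{-2}\sum_{i,j}\delta_iI(\tilde T_j\ge\tilde T_i)(\eta_j-\eta_i)^+. \tag{A.2}$$

Apply Brouwer's theorem to the map that sends $\beta$ to the minimizer of $\frac12\|\cdot-\beta-U_n(\beta)/n\|^2+J$ over a ball centered at zero. A fixed point satisfies $n^{-1}U_n(\beta)'(b-\beta)\le J(b)-J(\beta)$ for every $b$ in the ball. Taking $b=0$ gives

$$K_n(\mathbf Z\beta)+J(\beta)\le C_0. \tag{A.3}$$

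The left side tends to infinity with $\|\beta\|$ under the hypothesis of (iii). It also does so for $J=0$ under the criterion in (ii). For a large ball the fixed point is therefore interior, and it solves (2.3). The same calculation shows that every solution of (2.3) satisfies (A.3).

Conversely, suppose the criterion in (ii) fails at some $\beta\ne0$, and put $z=\mathbf Z\beta$. For any $\eta$, the increments of $\Lambda\{\eta_j+\tilde H(\cdot;\eta)\}$ at $t_k$, for $j\in\mathcal R_k$, are positive and sum to $n_k$. Each subject failing at $t_k$ maximizes $z$ over $\mathcal R_k$. So each $k$ contributes a nonpositive amount to $z'F(\eta)$. The contribution of $k=1$ is negative, because $z$ is not constant on $\mathcal R_1$. Thus $U_n$ has no zero.

(iv) If $\lambda(x)=ae^{bx}$, then $F$ is the gradient of $b^{-1}\sum_kn_k\log\sum_{j\in\mathcal R_k}e^{b\eta_j}-\sum_i\delta_i\eta_i$.

For the converse, take $\mathbf Z=I_n$ and two failure times. The map $F$ is continuously differentiable by the implicit function theorem, so its Jacobian must be symmetric. Put $a_i=\lambda\{\eta_i+\tilde H(t_1)\}$ and $b_i=\lambda\{\eta_i+\tilde H(t_2)\}$. For $i\in\mathcal R_2$ and $j\in\mathcal R_1\setminus\mathcal R_2$, differentiating (2.1) gives

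$$\frac{\partial F_j}{\partial\eta_i}=-\frac{a_ia_j}{\sum_{\mathcal R_1}a_l},\qquad \frac{\partial F_i}{\partial\eta_j}=-\frac{b_ia_j}{\sum_{\mathcal R_1}a_l}\cdot\frac{\sum_{\mathcal R_2}a_l}{\sum_{\mathcal R_2}b_l}.$$

Thus $b_i/a_i$ is constant on $\mathcal R_2$.

Fix $x,y\in\mathbb R$ and $\Delta>0$, and place two subjects with predictors $x$ and $y$ in $\mathcal R_2$. Add subjects with very negative predictors until $\sum_{\mathcal R_2}\{\Lambda(\eta_i+\Delta)-\Lambda(\eta_i)\}$ equals an integer $n_2\le|\mathcal R_2|$, and let $n_2$ of them fail at $t_2$. Next choose an integer $n_1>\sum_{\mathcal R_2}\Lambda(\eta_i)$. Add $n_1$ subjects who fail at $t_1$, with a common predictor chosen so that $\sum_{\mathcal R_1}\Lambda(\eta_i)=n_1$.

Then $\tilde H(t_1)=0$ and $\tilde H(t_2)=\Delta$, so $\lambda(x+\Delta)/\lambda(x)=\lambda(y+\Delta)/\lambda(y)$. By continuity $\log\lambda$ is affine, and its slope is positive because $\lambda(-\infty)=0$. ∎

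**LEMMA 2:** *Let $X$ be an $n\times d$ standard Gaussian matrix, and let $g\in\mathbb R^n$ and $z\in\mathbb R^d$ be standard Gaussian vectors. Let $\mathcal G$ and $\mathcal Z$ be Borel sets. With probability at least $1-2P(g\notin\mathcal G)-2P(z\notin\mathcal Z)$, for every $b\in\mathbb R^d$ there are $g_1\in\mathcal G$ and $z_1\in\mathcal Z$ such that*

$$\big\|Xb-\|b\|g_1\big\|\le z_1'b+\|b\|.$$

*Proof.* We use Gordon's inequality in the following form (Gordon, 1985; Thrampoulidis et al., 2015, Theorem 3). For a compact set $\mathcal I$ of pairs $(b,e)$ with $\|b\|=1$, and independent $g$ and $z$,

$$P\Big\{\min_{\mathcal I}\max_{\|a\|=1}(a'Xb-a'e)<t\Big\}\le2P\Big\{\min_{\mathcal I}\max_{\|a\|=1}(a'g-z'b-a'e)\le t\Big\}.$$

The variable $e$ enters only through a deterministic offset, which the comparison allows.

Let $\mathcal I$ consist of the pairs with $\|b\|=1$, $\|e\|\le A$, and $\|e-g_1\|\ge z_1'b+1$ for all $g_1\in\mathcal G$ and $z_1\in\mathcal Z$. When $g\in\mathcal G$ and $z\in\mathcal Z$, the min-max on the right is at least one. The min-max on the left is zero if $(b,Xb)\in\mathcal I$ for some $b$. Take $t=1/2$ and let $A\to\infty$. ∎

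### Proof of Theorem 2.

**Step 0. Reduction to deterministic sequences.** Write $\langle a,b\rangle_n=a'b/n$ on $\mathbb R^n$, with norm $\|\cdot\|_n$. Put

$$X=\mathbf Z\Sigma^{-1/2},\quad \Theta=\Sigma^{1/2}\Xi,\quad Q=I-\Theta\Theta',\quad \bar J(b)=J(\Sigma^{-1/2}b).$$

Let $O_i=(W_i,\tilde T_i,\delta_i,I(\tilde T_i=\tau))$. By (c3), $XQ=\tilde XQ$ for a standard Gaussian matrix $\tilde X$ independent of the $O_i$. Let $\pi$ be the proximal map of $\bar J/\nu$, and put $y(h)=\Theta\mu+sh$. Then $\Sigma^{1/2}\xi=y(h)$ and $\Sigma^{1/2}\beta^\circ=\pi\{y(h)\}$.

Condition (c5) has two consequences. First, all subgradients of $\bar J$ lie in the bounded set $\mathcal V=\{v:\|\Sigma^{1/2}v\|_\infty\le c/\sqrt d\}$. Each coordinate of $\sqrt d\,\Sigma^{1/2}h$ has variance at least $1/c$. Hence, for every $s>0$,

$$\inf_d\inf_{x\in\mathbb R^d}E\operatorname{dist}^2(x+sh,\mathcal V)>0. \tag{A.4}$$

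Second, let $\psi_\epsilon(h)=\sup\{h'b:\|b\|\le1,\ \bar J(b)\le\epsilon\}$. Truncating the coordinates of $\Sigma^{1/2}h$ at $A/\sqrt d$ gives

$$\psi_\epsilon(h)\le cA\epsilon+\sqrt c\,\Big[\sum_j\{(|(\Sigma^{1/2}h)_j|-A/\sqrt d)^+\}^2\Big]^{1/2}.$$

So $\sup_dE\psi_\epsilon(h)\to0$ as $\epsilon\to0$.

With $y=y(h)$, consider the following functions of $h$:

$$\|h\|,\quad \Theta'h,\quad \psi_\epsilon(h),\quad \operatorname{dist}(y,\mathcal V),\quad \phi_d(\Sigma^{-1/2}y),$$
$$\Theta'\pi(y),\quad \|\pi(y)\|,\quad \|y-\pi(y)\|,\quad \|h-\pi(y)\|,\quad \bar J\{\pi(y)\}.$$

They are Lipschitz in $h$ uniformly in $d$, so their variances are $O(1/d)$. For bounded $h$ they are also locally Lipschitz in $(\mu,s,\nu)$, uniformly in $d$. A diagonal argument over rational parameters therefore gives sets $\mathcal H_n$ with $P(h\in\mathcal H_n)\to1$ and the following property. For every fixed $(\mu,s,\nu)$ and rational $\epsilon$, each listed function differs from its mean by $o(1)$, uniformly on $\mathcal H_n$.

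Let $\mathcal G_n$ be the set of $g\in\mathbb R^n$ for which the empirical law of $(O_i,g_i)$ is within $\epsilon_n$ of the law of $(O,G)$ in quadratic Wasserstein distance. If $\epsilon_n\to0$ slowly enough, a standard Gaussian vector lies in $\mathcal G_n$ with probability tending to one.

Apply Lemma 2 to $\tilde X$ and to $-\tilde X'$, conditionally on the $O_i$. With probability tending to one, for every $b=Qb$ there are $g\in\mathcal G_n$ and $h\in\mathcal H_n$ with

$$\big\|Xb-\|b\|g\big\|_n\le\sqrt\kappa\,h'b+o(1)\|b\|, \tag{A.5}$$

and for every $a\in\mathbb R^n$ there are $g\in\mathcal G_n$ and $h\in\mathcal H_n$ with

$$\big\|-QX'a/n-\sqrt\kappa\,\|a\|_nh\big\|\le\langle g,a\rangle_n+o(1)\|a\|_n. \tag{A.6}$$

The $o(1)$ terms are deterministic.

Fix any sequence of realizations for which (A.5) and (A.6) hold, along any subsequence of sample sizes, and fix any solutions $\hat\beta$. These exist by Theorem 1. Steps 1–6 show that the conclusions hold along a further subsequence, for some solution of (2.7)–(2.10). Step 7 shows that this solution is unique. Together these prove the theorem. We pass to subsequences below without further comment.

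Put $b=\Sigma^{1/2}\hat\beta$ and $v=-X'\hat u/n\in\partial\bar J(b)$. Write

$$b_\perp=Qb,\quad v_\perp=Qv,\quad \hat e=Xb_\perp,\quad \theta_n=\Theta'b,\quad \zeta_n=n^{-1}\sum_iW_i\hat u_i=-\Theta'v.$$

Then $\hat\eta_i=W_i'\theta_n+\hat e_i$ and

$$v_\perp'b_\perp=-\langle\hat u,\hat e\rangle_n. \tag{A.7}$$

Let $(g_1,h_1)$ be given by (A.5) for $b_\perp$, and let $(g_2,h_2)$ be given by (A.6) for $\hat u$.

**Step 1. Boundedness.** By (2.1), $n^{-1}\sum_i|\hat u_i|\le2$. Suppose $\|\hat u\|_n\to\infty$. The squares $g_{2i}^2$ are uniformly integrable, so $\langle g_2,\hat u\rangle_n=o(\|\hat u\|_n)$. Since $v$ is bounded, dividing (A.6) by $\|\hat u\|_n$ gives $\sqrt\kappa\le0$, a contradiction.

Now suppose $\|b\|\to\infty$. By (A.3) and convexity, $\bar J(b/\|b\|)\to0$. The bound on $\psi_\epsilon$ then gives $h_1'b_\perp\le o(\|b\|)$. By (A.5), the empirical law of $(\tilde T_i,\delta_i,\hat\eta_i/\|b\|)$ converges to that of $(\tilde T,\delta,\chi)$. Here $\chi=W'a+a_0G$ with $\|a\|^2+a_0^2=1$.

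Let stars denote an independent copy. By (A.3) and Fatou's lemma,

$$E\{\delta I(\tilde T<\tilde T^*)(\chi^*-\chi)^+\}=0.$$

This is impossible. By (c4), failures before $\tau$ have positive probability, and $\chi^*$ is unbounded above on $\{\tilde T^*=\tau\}$. Hence $\|b\|$ is bounded, and so is $\|\hat\eta\|_n$, by (A.5).

We may therefore assume that $\theta_n\to\theta$, $\zeta_n\to\zeta$, $\|b_\perp\|\to\sigma$, $\|\hat u\|_n\to\omega$ and $\sqrt\kappa\,h_1'b_\perp\to r$. We may also assume that the empirical law of $(O_i,\hat\eta_i,\hat u_i,g_{1i},g_{2i})$ converges weakly to the law of some $(O,\eta,u,G_1,G_2)$. Each $G_k$ is standard normal and independent of $O$. Put $e=\eta-W'\theta$. Uniform integrability gives $\zeta=E(Wu)$.

**Step 2. The transformation.** Write $\tilde H=\tilde H(\cdot;\hat\eta)$. A positive fraction of subjects have $\tilde T_i=\tau$ and bounded $\hat\eta_i$. Hence (2.1) implies that $\tilde H(\tau)$ is bounded above. By Helly's theorem, $\tilde H$ converges pointwise to a nondecreasing $H:[0,\tau]\to[-\infty,\infty)$ with $H(0)=-\infty$. For $t<t^*$, equation (2.1) and Fatou's lemma give

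$$E\big(I(\tilde T=\tau)[\Lambda\{\eta+H(t^*)\}-\Lambda\{\eta+H(t)\}]\big)\le\bar N(t^*)-\bar N(t).$$

So $e^H$ is continuous, and $e^{\tilde H}\to e^H$ uniformly. It follows that $u=\Lambda\{\eta+H(\tilde T)\}-\delta$.

The summands in (2.1) are at most $\hat u_i+1$, so they are uniformly integrable. This proves (2.8), and (2.8) shows that $H$ is finite on $(0,\tau]$. Finally, $u>0$ almost surely on $\{\tilde T=\tau\}$, so $\omega>0$.

**Step 3. Rearrangement.** Second moments could be lost in the weak limit, so we keep track of the loss. The limit of the Gram matrix of $(\hat e,\hat u)$ exceeds the Gram matrix of $(e,u)$ by a nonnegative definite matrix. This excess is the limiting contribution of the indices with $|\hat\eta_i|+|\hat u_i|>A$, as $A\to\infty$. Represent it as the Gram matrix of two vectors $e_\infty,u_\infty\in\mathbb R^2$. Put $\bar e=(e,e_\infty)$ and $\bar u=(u,u_\infty)$ in $L^2\oplus\mathbb R^2$, so that $\|\bar u\|=\omega$.

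We have $\hat u_i\ge-1$ for all $i$, and $\hat u_i\le\Lambda\{\tilde H(\tau)\}$ when $\hat\eta_i<0$. Hence $\hat\eta_i\hat u_i\ge-C|\hat\eta_i|$ for a constant $C$, and therefore

$$e_\infty'u_\infty\ge0. \tag{A.8}$$

By the randomized conditional quantile transform, there is a standard normal $G$, independent of $O$, such that $\eta$ is a nondecreasing function of $G$ given $O$. Both $e$ and $u$ are nondecreasing in $\eta$ given $O$. The Hoeffding–Fréchet inequality, applied conditionally on $O$, gives

$$E(eG_1)\le E(eG),\qquad E(uG_2)\le E(uG).$$

The point is that the same $G$ serves in both inequalities. From (A.5) and (A.6) we obtain

$$\|\sigma G-\bar e\|\le r,\qquad \limsup\|v_\perp-\sqrt\kappa\,\omega h_2\|\le E(uG). \tag{A.9}$$

If $E(uG)=0$, then $\sqrt\kappa\,\omega h_2-\Theta\zeta$ is within $o(1)$ of $v\in\mathcal V$, which contradicts (A.4). So $E(uG)>0$. If $\sigma=0$, then $e=0$ and $u$ is a function of $O$, which would give $E(uG)=0$. So $\sigma>0$. Define

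$$\nu=E(uG)/\sigma,\qquad s=\sqrt\kappa\,\omega/\nu,\qquad \mu=\theta-\zeta/\nu.$$

**Step 4. The bounds hold with equality.** Put $y_k=y(h_k)$, $y_*=b+v/\nu$ and $w=b_\perp+v_\perp/\nu$. Then $\pi(y_*)=b$ and $y_*=\Theta\mu+w+o(1)$. Let

$$f(y)=\tfrac12\|y\|^2-\tfrac12\|y-\pi(y)\|^2-\bar J\{\pi(y)\}/\nu. \tag{A.10}$$

Both $f$ and $\frac12\|\cdot\|^2-f$ are convex. Their gradients are the 1-Lipschitz maps $\pi(y)$ and $y-\pi(y)$. For such a function, the Bregman divergence is at least half the squared distance between the gradients (Bauschke and Combettes, 2017, Theorem 18.15). Hence

$$f(y_1)-f(y_*)\ge b'(y_1-y_*)+\tfrac12\|\pi(y_1)-b\|^2, \tag{A.11}$$

$$f(y_2)-f(y_*)\le b'(y_2-y_*)+\tfrac12\|y_2-y_*\|^2-\tfrac12\|y_2-\pi(y_2)-v/\nu\|^2. \tag{A.12}$$

By (A.7), (A.9) and the Cauchy–Schwarz inequality,

$$\nu\,b'(y_1-y_*)\to\omega r+\langle\bar u,\bar e\rangle-\nu\sigma^2=\omega r-\langle\bar u,\sigma G-\bar e\rangle\ge0. \tag{A.13}$$

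By the second bound in (A.9),

$$b'(y_2-y_*)+\tfrac12\|y_2-y_*\|^2=\tfrac12\{\|sh_2-v_\perp/\nu\|^2-\sigma^2\}+o(1)\le o(1).$$

Thus $f(y_1)-f(y_*)\ge o(1)$ and $f(y_2)-f(y_*)\le o(1)$. But $h_1$ and $h_2$ both lie in $\mathcal H_n$, so $f(y_1)-f(y_2)\to0$. The limit in (A.13) must therefore be zero, and

$$\|\pi(y_1)-b\|\to0,\qquad \|y_2-\pi(y_2)-v/\nu\|\to0,\qquad \sup_{h\in\mathcal H_n}|f\{y(h)\}-f(y_*)|\to0. \tag{A.14}$$

Equality in the Cauchy–Schwarz inequality gives

$$\sigma G-\bar e=\gamma\bar u,\qquad\gamma=r/\omega. \tag{A.15}$$

**Step 5. The limiting system.** By (A.14) and the definition of $\mathcal H_n$, we have $\theta=m_1$, $\|\theta\|^2+\sigma^2=m_2$ and $r=\sqrt\kappa\,m_3$. These are the equations (2.10).

We next show that $\gamma>0$. The map $\pi$ is firmly nonexpansive. Comparing $h$ with an independent copy gives

$$sE\{h'\pi(y)\}\ge E\|\pi(y)-E\pi(y)\|^2,\qquad y=y(h).$$

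Since $\nu\{y-\pi(y)\}\in\mathcal V$, the right side is at least $\nu^{-2}E\operatorname{dist}^2[\nu\{y-E\pi(y)\},\mathcal V]$. By (A.4), $m_3>0$, and so $\gamma>0$.

Now (A.15) gives $e_\infty=-\gamma u_\infty$. With (A.8), this forces $e_\infty=u_\infty=0$. No second moment is lost, so the convergence of the empirical law holds in quadratic Wasserstein distance and $\omega^2=E(u^2)$. Equations (2.7) and (2.9) follow, and so does part (i).

**Step 6. The debiased vector.** Statement (A.14) matches $b$ and $v$ with different elements of $\mathcal H_n$. We now match $y_*$ with a single element. Evaluate (A.10) at $y_*$ and compare each term with (A.14). This gives $\|y_*\|-\|y_1\|\to0$, and hence $\|w\|\to s$.

Put $\hat g=(\hat e+\gamma\hat u)/\sigma$. Taking subsequential limits and using the rearrangement inequality shows that

$$\inf_{g\in\mathcal G_n}\langle\hat e,\hat g-g\rangle_n\ge-o(1).$$

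By (2.7), $e$ is strictly increasing in $G$ given $O$, so equality in the rearrangement inequality holds only for $G$ itself. Consequently, for $g\in\mathcal G_n$,

$$\langle\hat e,\hat g-g\rangle_n\to0\quad\text{implies}\quad\|\hat g-g\|_n\to0. \tag{A.16}$$

Choose $\alpha=\alpha_n\downarrow0$ so slowly that all the preceding $o(1)$ errors are $o(\alpha)$. Put $b_\alpha=b_\perp+\alpha w$ and $\sigma_\alpha=\|b_\alpha\|$, and let $(g_3,h_3)$ be given by (A.5) for $b_\alpha$. Then

$$\|Xb_\alpha-\sigma_\alpha g_3\|_n^2-\|Xb_\alpha-\sigma_\alpha\hat g\|_n^2=2\sigma_\alpha\{\langle\hat e,\hat g-g_3\rangle_n+\alpha\langle Xw,\hat g-g_3\rangle_n\}+o(\alpha).$$

The right side is at least $-o(\alpha)$. Indeed, $\|Xw\|_n$ is bounded by (A.5). Along a subsequence, either the first inner product stays above a positive constant, or it tends to zero and (A.16) applies.

Since $\|Xb_\alpha-\sigma_\alpha\hat g\|_n\to\gamma\omega>0$, the same lower bound holds for the difference of the unsquared norms. By (A.5) and two uses of the Cauchy–Schwarz inequality,

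$$\nu s\,h_3'b_\alpha\ge\langle\hat u,\sigma_\alpha\hat g-Xb_\alpha\rangle_n-o(\alpha)=\nu\sigma\sigma_\alpha+v_\perp'b_\alpha-o(\alpha)\ge\nu\,w'b_\alpha-o(\alpha).$$

Thus $(sh_3-w)'(b_\perp+\alpha w)\ge-o(\alpha)$. On the other hand, convexity of $f$ and (A.14) give

$$(sh_3-w)'b_\perp\le f\{y(h_3)\}-f(y_*)+o(\alpha)=o(\alpha).$$

Subtracting and dividing by $\alpha$ gives $(sh_3-w)'w\ge-o(1)$. Both $\|w\|$ and $\|sh_3\|$ tend to $s$, so $\|w-sh_3\|\to0$.

Since $\Sigma^{1/2}\hat\xi=y_*=y(h_3)+o(1)$ and $h_3\in\mathcal H_n$, the first claim in (ii) follows. The second is the first applied to another Lipschitz function, because $\hat\beta=\Sigma^{-1/2}\pi(\Sigma^{1/2}\hat\xi)$.

**Step 7. Uniqueness.** Take two solutions, indexed by $k=1,2$, and build them from the same $(O,G)$ and the same $h$. Bellec and Koriyama (2023) also treat limiting systems as problems in $L^2$, in the case of convex losses. Put

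$$b_k=\Sigma^{1/2}\beta_k^\circ,\qquad v_k=\nu_k(\Theta\mu_k+s_kh-b_k)\in\partial\bar J(b_k),\qquad \omega_k^2=E(u_k^2).$$

Along a subsequence, $E\{(b_k-\Theta\theta_k)'(b_l-\Theta\theta_l)\}\to p_{kl}$, with $p_{kk}=\sigma_k^2$. Put $\zeta_k=E(Wu_k)$. Equations (2.7), (2.9) and (2.10) give

$$E(u_k\eta_l)=\zeta_k'\theta_l+\nu_k\sigma_k\sigma_l-\gamma_lE(u_ku_l),\qquad E(v_k'b_l)\to\gamma_l\omega_k\omega_l-\nu_kp_{kl}-\zeta_k'\theta_l.$$

The sum of these two quantities is

$$A_{kl}=\nu_k(\sigma_k\sigma_l-p_{kl})+\gamma_l\{\omega_k\omega_l-E(u_ku_l)\}\ge0,$$

and $A_{kk}=0$. Hence

$$E\{(u_1-u_2)(\eta_1-\eta_2)\}+\lim E\{(v_1-v_2)'(b_1-b_2)\}=-A_{12}-A_{21}\le0.$$

The second term on the left is nonnegative by convexity of $\bar J$. Equation (2.8) implies $H_k(0+)=-\infty$, so Lemma 1 applies to the first term. We conclude that

$$\eta_1+H_1(\tilde T)=\eta_2+H_2(\tilde T),\qquad u_1=u_2=u,\qquad p_{12}=\sigma_1\sigma_2.$$

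The last identity says that the vectors $(b_k-\Theta\theta_k)/\sigma_k$ agree asymptotically in mean square. Taking inner products with $h$ and using (2.10) gives $\gamma_1/\sigma_1=\gamma_2/\sigma_2$. Call this ratio $a$. Then $\eta_k=W'\theta_k+\sigma_k(G-au)$, while $\eta_1-\eta_2$ is a function of $\tilde T$.

If $\sigma_1\ne\sigma_2$, then $G-au$ is a function of $O$. So are $\eta_1$, then $u$, and finally $G$, which is impossible. Thus $\sigma_1=\sigma_2$ and $\gamma_1=\gamma_2$.

It follows that $W'(\theta_1-\theta_2)=H_2(\tilde T)-H_1(\tilde T)$. The right side is constant on $\{\tilde T=\tau\}$, an event of positive probability, and $W$ is Gaussian. So $\theta_1=\theta_2$. Since $\tilde T$ has support $[0,\tau]$, continuity gives $H_1=H_2$. Finally, (2.9) determines $\nu$, $\mu$ and $s$. ∎

### Proof of Theorem 3.

By (2.5) and the choice of $\alpha$, the map $-\alpha U_n/n$ is firmly nonexpansive. So is the map $\beta\mapsto\beta+\alpha U_n(\beta)/n$, and so is the proximal map of $\alpha J$. The iteration is the composition of the last two maps, and its fixed points are the solutions of (2.3). Adding the two firm nonexpansiveness inequalities gives

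$$\|\beta^{[k+1]}-\hat\beta\|^2\le\|\beta^{[k]}-\hat\beta\|^2-\tfrac12\|\beta^{[k+1]}-\beta^{[k]}\|^2.$$

The step lengths are nonincreasing, so summing over $k$ gives the stated bound. The iterates are bounded, and every limit point is a fixed point. Applying the displayed inequality to one limit point shows that the whole sequence converges to it. This is the usual forward–backward argument (Bauschke and Combettes, 2017). ∎

### Proof of Theorem 4.

(i) Following Celentano et al. (2023), we bound the support from below by the coefficients and from above by the subgradient. Put $\hat a=U_n(\hat\beta)/n=\nu\Sigma(\hat\xi-\hat\beta)$ and $a^\circ=\nu\Sigma(\xi-\beta^\circ)$. For $\epsilon>0$,

$$\min(1,\sqrt d\,|\hat\beta_j|/\epsilon)\le I(\hat\beta_j\ne0)\le\{1-(\rho_j-\sqrt d\,|\hat a_j|)/\epsilon\}^+.$$

Summed over $S$ and divided by $d$, both bounds are Lipschitz functions of $\hat\xi$, so Theorem 2 applies to them. In the Gaussian model (2.6), the two bounds differ only on the event

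$$E_j=\{\sqrt d\,|\beta_j^\circ|\le\epsilon,\ \sqrt d\,|a_j^\circ|\ge\rho_j-\epsilon\}.$$

It suffices to show that $P(E_j)\le C\epsilon$. Put $z=\nu\Sigma\xi$, condition on $\{z_l:l\ne j\}$, and define

$$\varphi(t)=\min_{\beta:\beta_j=t}\Big\{\frac\nu2\beta'\Sigma\beta-\sum_{l\ne j}\big(z_l\beta_l-\rho_l|\beta_l|/\sqrt d\big)\Big\}.$$

The function $\varphi$ is convex and $\varphi(t)-\nu\Sigma_{jj}t^2/2$ is concave. Hence its derivative $\dot\varphi$ is $\nu c$-Lipschitz. The optimality condition is $z_j=\dot\varphi(\beta_j^\circ)+a_j^\circ$. On $E_j$, therefore, $z_j$ lies within $(1+\nu c)\epsilon/\sqrt d$ of one of the points $\dot\varphi(0)\pm\rho_j/\sqrt d$. Its conditional law is normal with variance at least $\nu^2s^2/(cd)$. This gives $P(E_j)\le C\epsilon$ and proves the first claim.

For a full-rank design, the divergence of the lasso fit equals the size of its support almost everywhere (Zou et al., 2007). Stein's identity then gives $m_3=s\lim d^{-1}\sum_jP(\beta_j^\circ\ne0)$. By (2.10), $\hat k/n\to\gamma\nu$.

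Put $x=\eta+H(\tilde T)$. By (2.7), $\partial u/\partial G=\sigma\lambda(x)/\{1+\gamma\lambda(x)\}$. Stein's identity and (2.9) give

$$\gamma\nu=E\frac{\gamma\lambda(x)}{1+\gamma\lambda(x)}\in(0,1). \tag{A.17}$$

(ii) By Theorem 2, the empirical law of the $\hat\lambda_i$ converges to the law of $\lambda(x)$. With the law of $x$ held fixed, the right side of (A.17) is strictly increasing in $\gamma$. Hence (4.1) has a unique solution with probability tending to one, and $(\hat\gamma,\hat\nu)\to(\gamma,\nu)$.

It follows that $\|\tilde\xi-\hat\xi\|\to0$. By (2.9), $d\,\mathrm{se}_j^2/(\Sigma^{-1})_{jj}\to s^2$, and this ratio does not depend on $j$. Now apply Theorem 2(ii) to averages over $S$ of bounded Lipschitz functions of the variables

$$\frac{\sqrt d\,\{\xi_j-(\Xi\mu)_j\}}{s\{(\Sigma^{-1})_{jj}\}^{1/2}},$$

each of which is standard normal.

(iii) The first claim follows from Theorem 2(i), equation (2.7) and $\hat\gamma\to\gamma$. For a new subject, $\hat\beta'Z=W'\theta_n+\|b_\perp\|G^*$, where $G^*$ is standard normal and independent of $(W,\tilde T,\delta)$ given the data. Since $\theta_n\to\theta$ and $\|b_\perp\|\to\sigma$, the second claim follows. ∎
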